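# DOES THE RECONSTRUCTED IMPLANT HOLD THE TISSUE IN PLACE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In implant design, frictionless contact between soft tissue and a rigid implant has been replaced by a follower pressure, and the implant is then read off from the deformed boundary. We ask whether the computed deformation minimizes the energy once this implant is inserted. For a homogeneous hyperelastic material with a nondegenerate stress-free state, and a reference contact surface of class $C^{1,1}$, we prove that every solution with uniformly small displacement gradient is the unique global minimizer. The threshold involves neither the curvature of the implant nor any derivative of the pressure. For every $\alpha<1$ the statement fails on some $C^{1,\alpha}$ surface, at arbitrarily small pressures. For isotropic materials and smooth domains whose boundary conditions are posed on separate components, smallness is needed only for the design variables, in Hölder norms. At large strain we obtain second order conditions for local minimality, for $C^1$ states under additional regularity and transversality assumptions.

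**Key words.** nonlinear elasticity, implant design, frictionless contact, follower load, uniqueness

**AMS subject classifications.** 74B20, 74M15, 74G30, 49K20

## 1. Introduction.

A facial implant is a rigid body placed between bone and soft tissue. The tissue slides over it and settles in a state of least elastic energy, so designing the implant means controlling an obstacle problem. Lubkoll, Schiela, and Weiser [14] proposed a way around this. They control the tissue by a pressure $g\ge0$ on its inner boundary, and afterwards take the deformed inner boundary as the surface of the implant.

Their justification is a formal result of Ciarlet [6, Thm. 5.3-1]: smooth minimizers of the obstacle problem solve the pressure problem. The method, however, relies on the converse. *If we solve the pressure problem, build the implant, and insert it, does the tissue stay in the computed position, or can it lower its energy by sliding elsewhere?* To our knowledge this question has not been studied.

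For contact at finite strain, minimizers exist [7] and satisfy an Euler–Lagrange equation with a measure as contact force [19]. Optimal control is treated in [17]. Sufficient conditions for uniqueness or global minimality at small strain go back to John [13] and Zhang [23], and have been extended by Spector and Spector [20] and by Campos Cordero and Kristensen [5]. These results concern Dirichlet conditions or dead loads and rest on a coercive second variation.

For a curved obstacle the second variation contains a boundary term, the product of the pressure and the curvature of the obstacle. Small strain does not control this term. A reconstructed implant has only one derivative more than $g$, and in general it has no bounded curvature. Indeed, the usual quadratic growth of the energy in $H^1$ is false here (Remark 5.1).

We show that the implant nevertheless holds the tissue, and that the curvature which matters is that of the *undeformed* contact surface. The idea is to write each competitor as a reparametrization of the computed state, followed by a displacement that is normal on the contact surface. The cost of reparametrization is governed by Eshelby's tensor [10], whose traction under a pressure load is normal to the reference boundary. For smooth states this last fact is known; see [8]. As in Weierstrass's field theory, it yields an integrand that is tangent to the stored energy and whose integral is determined by boundary terms.

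Section 2 fixes the model, and section 3 carries out this construction. In section 4 we prove global minimality for small displacement gradients, and we bound the error caused by the dead load simplification of [14]. In section 5 we remove all assumptions on the state, for isotropic materials and smooth, separated boundary parts. Section 6 treats local minimality at large strain. In section 7 we show that $C^{1,1}$ regularity of the reference surface is sharp in the Hölder scale.

**Notation.** We write $F:G=\sum F_{ij}G_{ij}$ and $\operatorname{cof}F=\det(F)F^{-T}$, extended by continuity, and set $\iota(F)=\operatorname{tr}\operatorname{cof}F$. A norm without subscript is that of $H^1(\Omega;\mathbb R^3)$. Constants $c,C>0$ may change from line to line. In sections 2–5 they do not depend on the state, the obstacle, or the bound $\delta$ introduced below.

## 2. Modeling.

### 2.1. Tissue and bone.

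The tissue occupies $\Omega$. It is clamped on $\Gamma_d$, free on the skin $\Gamma_t$, and rests on the bone along $\Gamma_c$.

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. Its boundary is the disjoint union of a nonempty compact set $\Gamma_d$ and relatively open sets $\Gamma_c,\Gamma_t$. For $x\in\Gamma_d$ and $\rho\le1$, the area of $\Gamma_d\cap B_\rho(x)$ is at least $c\rho^2$.
2. The bone $\Omega_b$ is a bounded $C^{1,1}$ domain, disjoint from $\Omega$, with connected boundary $S$. The set $\Gamma_c$ is relatively open in $S$, and $\overline{\Gamma_t}\cap S=\emptyset$.

**Assumption 2.2.** The stored energy $W:\mathbb R^{3\times3}\to[0,\infty]$ is Borel measurable and of class $C^3$ near $I$. Moreover, $W(I)=0$, and for some $c_0>0$,
$$W(F)\ge c_0\operatorname{dist}^2(F,SO(3)).\tag{1}$$

Thus $W'(I)=0$, and $\mathbb C=W''(I)$ satisfies $\mathbb CA:A\ge2c_0|\operatorname{sym}A|^2$.

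*Remark 2.1.* This covers the Mooney–Rivlin laws of [14],
$$W(F)=\tfrac a2|F|^2+\tfrac b2|\operatorname{cof}F|^2+\Gamma(J)+\text{const},\qquad J=\det F,$$
with $a,b>0$, $W(I)=0$, $W'(I)=0$, and $W=\infty$ for $J\le0$. Let $\nu_i,\nu_i^*$ be the singular values of $F$ and $\operatorname{cof}F$, and put $\omega(\nu)=\nu^2-1-2\ln\nu\ge(\nu-1)^2$. Then
$$W(F)=\tfrac a2\sum\omega(\nu_i)+\tfrac b2\sum\omega(\nu_i^*)+\big[\Gamma(J)-\Gamma(1)-\Gamma'(1)\ln J\big].$$
Both choices of $\Gamma$ in [14] are convex in $\ln J$, so the bracket is nonnegative.

Let $d$ be the signed distance to $S$, positive outside $\Omega_b$. It is of class $C^{1,1}$ on a set $\{|d|\le 2r_0\}$. There we put $n=-\nabla d$, which on $\Gamma_c$ is the outer normal of $\Omega$. The nearest point projection onto $S$ is $\pi(y)=y+d(y)n(y)$. We will use that
$$\operatorname{dist}(x,\Gamma_d)\le C|x-z|\qquad\text{for }x\in\overline\Omega,\ z\in S\setminus\Gamma_c.\tag{2}$$
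For $x\in\Gamma_c$, a shortest path in $S$ from $x$ to $z$ leaves $\Gamma_c$ at a point of $\Gamma_d$. For $x\in\Gamma_t$ we have $|x-z|\ge c$. For $x\in\Omega$ the segment $[x,z]$ meets $\partial\Omega$, which reduces (2) to the boundary case.

### 2.2. The obstacle problem.

Let $V=\{v\in H^1(\Omega;\mathbb R^3):v=0\text{ on }\Gamma_d\}$. For a Borel set $K$, representing bone and implant together, the forward problem is to minimize
$$\mathcal E(\psi)=\int_\Omega W(\nabla\psi)\,dx\quad\text{over}\quad\mathcal A(K)=\{\psi\in\mathrm{id}+V:\ \psi(x)\notin K\text{ for a.e. }x\in\Gamma_c\}.$$
Competitors need not be small, continuous, or injective.

### 2.3. Pressure states and reconstruction.

Let $\varphi=\mathrm{id}+u$ with $u\in V$ Lipschitz. Except in section 6 we assume that
$$\|\nabla u\|_{L^\infty(\Omega)}\le\delta\tag{3}$$
with $\delta$ small. Put $F=\nabla\varphi$ and $\sigma=W'(F)$. We call $\varphi$ an *equilibrium* with traction $h\in L^\infty(\Gamma_c;\mathbb R^3)$ if
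$$\int_\Omega\sigma:\nabla v\,dx=\int_{\Gamma_c}h\cdot v\,dA\qquad\text{for all }v\in V.$$

Tangential derivatives of $\varphi$ exist a.e. on $\Gamma_c$. They determine $N=(\operatorname{cof}F)n=\partial_{e_1}\varphi\times\partial_{e_2}\varphi$, where $e_1,e_2,n$ is a positive orthonormal frame. They also determine the *shear* $m$, the tangent field given by
$$m\cdot e=h\cdot\partial_e\varphi\qquad\text{for all tangent vectors }e.$$
An equilibrium is a *pressure state* if $h=-gN$ with $g\ge0$. This is the state equation (9b)–(9d) of [14]. Under (3) it is equivalent to $m=0$ and $h\cdot n\le0$.

By (2), $u$ extends to a $C\delta$-Lipschitz map on $\mathbb R^3$ that vanishes on $S\setminus\Gamma_c$. Then $\varphi$ is a bi-Lipschitz map of $\mathbb R^3$. The *reconstructed obstacle* is
$$K_\varphi=\varphi(\Omega_b),$$
the region enclosed by $\varphi(\Gamma_c)\cup(S\setminus\Gamma_c)$. Clearly $\varphi\in\mathcal A(K_\varphi)$.

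**Definition 2.1.** Let $0<\kappa<1$. A set $K$ *$\kappa$-supports* an equilibrium $\varphi$ if, for a.e. $z\in\Gamma_c$ with $h(z)\ne0$,
$$B_{\kappa t}\big(\varphi(z)+tn(z)\big)\subset K\qquad\text{for }0<t<\kappa.$$

For small $\kappa$ the balls $B_{2\kappa t}(z+tn(z))$ lie in $\Omega_b$. Hence $K_\varphi$ $\kappa$-supports $\varphi$ once $\delta$ is small, with $\kappa$ depending only on $\Omega_b$.

## 3. Sliding variations.

Let $\varphi$ be an equilibrium satisfying (3), and let
$$\Sigma=W(F)I-F^T\sigma$$
be its Eshelby tensor. A bounded divergence-free field on a Lipschitz domain has a normal trace, bounded by the supremum of the field, for which Green's formula holds [3]. As $F$ need not be continuous, we first have to identify the trace of $\Sigma$.

**Lemma 3.1.** *For small $\delta$ we have $u\in H^2_{\rm loc}(\Omega)$ and $\operatorname{div}\Sigma=0$. On $\Gamma_c$ the normal trace of $\Sigma$ is $Hn-m$, with a scalar function $|H|\le C\delta$.*

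*Proof.* Differences of translates of $u$ solve systems
$$\operatorname{div}(\mathbb A(x)\nabla Y)=0,\qquad|\mathbb A-\mathbb C|\le C\delta.\tag{4}$$
For small $\delta$ these are coercive on $H^1_0$. Caccioppoli's inequality gives $\int_{B_\rho}|\nabla^2u|^2\le C\rho$ whenever $B_{2\rho}\subset\Omega$. The chain rule then gives $\operatorname{div}\Sigma=-F^T\operatorname{div}\sigma=0$. Let $k$ be the normal trace of $\Sigma$, so that $|k|\le C\delta$.

Almost every $z\in\Gamma_c$ is a Lebesgue point of $h$ and $k$ at which $u|_S$ is differentiable. Fix such a point. Along a sequence $r\to0$, the maps $(u(z+r\,\cdot)-u(z))/r$ converge locally uniformly to a Lipschitz map $U$. By the interior estimate we may assume that their gradients converge a.e. in $\mathbb H=\{x\cdot n(z)<0\}$. Passing to the limit in Green's formula shows that the stress and the Eshelby tensor of $\mathrm{id}+U$ are divergence-free in $\mathbb H$, with constant normal traces $h(z)$ and $k(z)$. Also, $U(e)=\partial_eu(z)$ for $e\in\partial\mathbb H$.

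For $e\in\partial\mathbb H$, the function $Y=U(\cdot+e)-U-U(e)$ is bounded, vanishes on $\partial\mathbb H$, and solves a system (4). Put $E(\rho)=\int_{B_\rho(0)\cap\mathbb H}|\nabla Y|^2$. Caccioppoli's inequality gives $E(\rho)\le C_e\rho$. Compare $Y$ with the solution of the constant coefficient system that has the same boundary values on the half ball. The boundary gradient estimate for that system [12, Ch. 10] gives
$$E(\theta\rho)\le C(\theta^3+\delta^2)E(\rho),\qquad0<\theta<1.$$
Choose $\theta$, and then $\delta$, so that the factor is at most $\theta^2$. Then $E(\rho)\le\theta^{2j}E(\theta^{-j}\rho)\le C_e\theta^j\rho$ for all $j$, whence $Y=0$.

Consequently $\nabla U$ depends only on the normal coordinate, and $\nabla U\,e=\partial_eu(z)$ throughout $\mathbb H$. The normal columns of the two tensors are therefore constant and equal to $h(z)$ and $k(z)$. The definition of $\Sigma$ now gives $k(z)\cdot e=-h(z)\cdot\partial_e\varphi(z)$. □

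For a pressure state in $C^1(\overline\Omega)\cap H^2_{\rm loc}(\Omega)$, the identity $F^T\operatorname{cof}F=(\det F)I$ gives directly
$$\operatorname{div}\Sigma=0,\qquad\Sigma n=Hn\ \text{ on }\Gamma_c,\qquad H=W(F)+g\det F.\tag{5}$$
This is the formula in [8]. It requires no smallness and only a $C^1$ surface.

We call $\eta=\mathrm{id}+s$ a *slide* if it is a homeomorphism of $\overline\Omega$, and $s$ has Lipschitz constant at most $1/2$ and vanishes on $\Gamma_d\cup\Gamma_t$. A slide maps $\Gamma_c$ onto itself. Hence $\psi\mapsto\psi\circ\eta$ preserves $\mathcal A(K)$, whatever the shape of $K$.

Given a slide and a Lipschitz map $w\in V$, write
$$\hat F=F\circ\eta,\qquad D=\hat F\nabla s+\nabla w,\qquad\tilde s=s\circ\eta^{-1},\qquad\tilde w=w\circ\eta^{-1}.$$
Then $\nabla(\varphi\circ\eta+w)=\hat F+D$. Define
$$L=W(\hat F)\big(1-\iota(\nabla s)-2\det\nabla s\big)+W'(\hat F):D(\operatorname{cof}\nabla\eta)^T.\tag{6}$$

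**Lemma 3.2.** *We have*
$$\int_\Omega L\,dx=\mathcal E(\varphi)+\int_{\Gamma_c}\big(h\cdot\tilde w+m\cdot\tilde s-H\,n\cdot\tilde s\big)\,dA,\tag{7}$$
$$|L-W(\hat F)-W'(\hat F):D|\le C\delta\big(|\nabla s|^2+|D|^2\big),\qquad|n\cdot\tilde s|\le C|\tilde s|^2\ \text{ on }\Gamma_c.\tag{8}$$

*Proof.* By Lemma 3.1, the right-hand side of (7) equals
$$\int_\Omega\big(W(F)+\sigma:\nabla\tilde w-\Sigma:\nabla\tilde s\big)\,dz.$$
After the substitution $z=\eta(x)$ the integrand becomes
$$\Big[W(\hat F)\big(1-\operatorname{tr}(\nabla s(\nabla\eta)^{-1})\big)+W'(\hat F):D(\nabla\eta)^{-1}\Big]\det\nabla\eta.$$
With $j(t)=\det(I+t\nabla s)$, the coefficient of $W(\hat F)$ is $j(1)-j'(1)=1-\iota(\nabla s)-2\det\nabla s$. This proves (7).

The first estimate in (8) follows from $W(\hat F)+|W'(\hat F)|\le C\delta$. The second holds because $z$ and $z-\tilde s(z)$ both lie on the $C^{1,1}$ surface $S$. □

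Next we split a given competitor into $s$ and $w$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\overline{\Gamma_c}$ and is supported in $\{|d|<r_0\}\setminus\overline{\Gamma_t}$. Let $a^\flat$ be the nearest point to $a$ in $\overline{B_{r_0}(0)}$, and put
$$T(x,a)=\chi(x)\big[\pi(\pi(x)+a^\flat)-\pi(x)\big].$$
To $v\in V$ we associate
$$s=T(\cdot,v),\qquad\eta=\mathrm{id}+s,\qquad w=v-s,\qquad\Psi(v)=\varphi\circ\eta+w=\mathrm{id}+v+u\circ\eta.\tag{9}$$

**Lemma 3.3.** *We have $|s|\le C|v|$ and $|\nabla s|\le C(|v|+|\nabla v|)$. Moreover, the following statements hold.*

(i) *For small $\delta$, the map $\Psi:V\to\mathrm{id}+V$ is bijective, and*
$$|\Psi(v)-\Psi(v')|\le2|v-v'|,\qquad|\nabla\Psi(v)-I-\nabla v|\le C\delta(1+|\nabla v|).$$
*The first inequality also holds for the traces.*

(ii) *There is $\lambda_0>0$ such that $\eta$ is a slide whenever $\|v\|_{W^{1,\infty}}\le\lambda_0$. In this case*
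$$w(x)=-\tau(x)\,n(\eta(x)),\qquad\tau(x)=d(x+v(x)),\qquad x\in\Gamma_c.\tag{10}$$

*Proof.* For $z\in S$ and $|a|\le r_0$ we have $\pi(z+a)-z=a+d(z+a)n(z+a)$. The function $d(z+a)=\int_0^1\nabla d(z+ta)\cdot a\,dt$ is bounded by $|a|$ and is $C|a|$-Lipschitz in $z$. Hence $T(x,0)=0$ and
$$|T(x,a)-T(x',a')|\le C|a-a'|+C\min(|a|,1)\,|x-x'|.$$
This gives the bounds on $s$.

(i) The map $(x,a)\mapsto u(x+T(x,a))$ is $C\delta$-Lipschitz. Therefore
$$(x,a)\mapsto\big(x,\ a+u(x+T(x,a))\big)$$
is a bi-Lipschitz bijection of $\mathbb R^6$ that fixes $\Gamma_d\times\{0\}$. Composition with a Lipschitz map preserves $H^1$ and commutes with traces, so (i) follows.

(ii) For small $\lambda_0$, $s$ has Lipschitz constant at most $1/2$, and it vanishes on $\Gamma_d\cup\Gamma_t$. For $x\in\Gamma_c$ we have $\eta(x)=\pi(x+v(x))\in S$, which gives (10). Since $|s(x)|\le C\lambda_0\operatorname{dist}(x,\Gamma_d)$, (2) shows that $\eta(x)\in\Gamma_c$.

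The same holds for $tv$, $0\le t\le1$. So $\eta$ is homotopic to the identity through maps that send $\partial\Omega$ into itself. Its degree is thus $1$ on $\Omega$ and $0$ outside $\overline\Omega$. As $\eta$ is injective, $\Omega\subset\eta(\Omega)\subset\overline\Omega$. As $\eta(\Omega)$ is open, it equals $\Omega$. □

## 4. Global minimality.

We state the main result for general tractions, so that it also covers dead loads.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\kappa<1$. There are $\delta,c,C>0$, depending only on the reference geometry, $W$, and $\kappa$, with the following property. Let $\varphi$ be an equilibrium satisfying (3) and $h\cdot n\le0$, and let $K$ $\kappa$-support $\varphi$. Then, for all $\psi\in\mathcal A(K)$,*
$$\mathcal E(\psi)-\mathcal E(\varphi)\ge c\Big(\|\psi-\varphi\|^2_{L^2(\Omega)}+\|\psi-\varphi\|^2_{L^2(\partial\Omega)}\Big)-C\|m\|^2_{L^2(\Gamma_c)}.\tag{11}$$
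*In particular, if $\varphi$ is a pressure state and lies in $\mathcal A(K)$, then it is the unique global minimizer of $\mathcal E$ on $\mathcal A(K)$.*

The proof needs two lemmas. The first is the rigidity estimate of Friesecke, James, and Müller [11], combined with the boundary condition as in [9].

**Lemma 4.2.** *For all $v\in V$ we have $\|v\|^2\le C\int_\Omega\operatorname{dist}^2(I+\nabla v,SO(3))\,dx$.*

The second is a Lipschitz truncation in the manner of [1]. It does not preserve the obstacle constraint, but its error on the boundary is quadratic, which will suffice.

**Lemma 4.3.** *For $\lambda>0$ and $v\in V$ there is $\bar v\in V$ with $\|\bar v\|_{W^{1,\infty}}\le\lambda$ such that $Z=\{x\in\Omega:v\ne\bar v\}$ satisfies*
$$|Z|+\|\bar v\|^2+\|v-\bar v\|_{L^1(\partial\Omega)}\le C_\lambda\|v\|^2.$$

*Proof.* Extend $v$ boundedly to $H^1(\mathbb R^3)$. Let $\mathcal G$ be the set of Lebesgue points of $v$ in $\Omega$ at which the maximal function of $|v|+|\nabla v|$ is at most $\lambda'$. Then $|\Omega\setminus\mathcal G|\le C\lambda'^{-2}\|v\|^2$. On $\mathcal G$, the map $v$ is bounded by $\lambda'$ and is $C\lambda'$-Lipschitz.

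For $x\in\mathcal G$ put $\rho=2\operatorname{dist}(x,\Gamma_d)$, and let $v_\rho$ be the mean of $v$ over $B_\rho(x)$. Then $|v(x)-v_\rho|\le C\lambda'\rho$. The trace and Poincaré inequalities give
$$c\rho^2|v_\rho|\le\int_{\Gamma_d\cap B_\rho(x)}|v-v_\rho|\,dA\le C\int_{B_\rho(x)}|\nabla v|\le C\lambda'\rho^3.$$
So the function equal to $v$ on $\mathcal G$ and to $0$ on $\Gamma_d$ is $C\lambda'$-Lipschitz. Let $\bar v$ be a Lipschitz extension, and take $\lambda'=\lambda/C$.

The bounds on $|Z|$ and $\|\bar v\|$ follow. Finally,
$$\|v-\bar v\|_{L^1(\partial\Omega)}\le C\|v-\bar v\|_{W^{1,1}(\Omega)}\le C|Z|^{1/2}\|v-\bar v\|\le C_\lambda\|v\|^2.\qquad□$$

*Proof of Theorem 4.1.* Fix $\lambda<\min(\kappa,\lambda_0)$ such that $W$ is $C^3$ near $\{|A-I|\le3\lambda\}$. The number $\delta\le\lambda$ will be chosen last. By Lemma 3.3 we can write $\psi=\Psi(v)$. Take $\bar v$ and $Z$ from Lemma 4.3, and put $\bar\psi=\Psi(\bar v)$. In this proof $s,\eta,w,\tau,\hat F,D,L$ are the quantities associated with $\bar v$.

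*The boundary terms.* By (10), $(h\circ\eta)\cdot w=\tau\,|h\cdot n|\circ\eta$ on $\Gamma_c$. This is negative only at points $x$ with $\tau(x)<0$ and $h(z)\ne0$, where $z=\eta(x)$. At such a point
$$\bar\psi(x)=\varphi(z)+|\tau(x)|\,n(z),\qquad|\tau(x)|\le\lambda<\kappa.$$
For a.e. such $x$, the ball of radius $\kappa|\tau(x)|$ about $\bar\psi(x)$ lies in $K$, whereas $\psi(x)\notin K$. Hence
$$\kappa|\tau(x)|\le|\psi(x)-\bar\psi(x)|\le2|v(x)-\bar v(x)|.$$
Since $|h|\le C\delta$, Lemma 4.3 gives $\int_{\Gamma_c}h\cdot\tilde w\,dA\ge-C\delta\|v\|^2$. The trace inequality gives $\|\tilde s\|_{L^2(\Gamma_c)}\le C\|v\|$. From (7) and (8) we conclude that
$$\int_\Omega L\,dx\ge\mathcal E(\varphi)-C\delta\|v\|^2-C\|m\|_{L^2(\Gamma_c)}\|v\|.\tag{12}$$

*The integrand outside $Z$.* Almost everywhere outside $Z$ we have $\nabla v=\nabla\bar v$ and $\nabla\psi=\hat F+D$. Since $D=\nabla v+(\hat F-I)\nabla s$,
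$$|D-\nabla v|\le C\delta(|v|+|\nabla v|),$$
and $|D|\le2\lambda$ for small $\delta$. The Lipschitz continuity of $W''$ yields
$$W(\hat F+D)-W(\hat F)-W'(\hat F):D=\int_0^1(1-t)W''(\hat F+tD)(D,D)\,dt\ge W(I+D)-C\delta|D|^2.$$
Together with (1) and (8), this gives
$$W(\nabla\psi)-L\ge\tfrac{c_0}2\operatorname{dist}^2(I+\nabla v,SO(3))-C\delta\big(|v|^2+|\nabla v|^2\big).\tag{13}$$

*The integrand on $Z$.* Here we use only $|L|\le C\delta$, (1), and Lemma 3.3(i). They give
$$W(\nabla\psi)-L\ge\tfrac{c_0}2\operatorname{dist}^2(I+\nabla v,SO(3))-C\delta\big(1+|\nabla v|^2\big).\tag{14}$$

*Conclusion.* Integrate (13) and (14), and use $|Z|\le C\|v\|^2$, Lemma 4.2, and (12). We obtain
$$\mathcal E(\psi)-\mathcal E(\varphi)\ge(c-C\delta)\|v\|^2-C\|m\|_{L^2(\Gamma_c)}\|v\|.$$
Choose $\delta$ with $C\delta\le c/2$ and apply Young's inequality. Since $|\psi-\varphi|=|\Psi(v)-\Psi(0)|\le2|v|$ in $\Omega$ and on $\partial\Omega$, (11) follows. □

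For states satisfying (3), the reformulation of [14] is therefore exact in both directions.

**Corollary 4.4.** *Under Assumptions 2.1 and 2.2 there is $\delta>0$ such that, for $\varphi\in\mathrm{id}+V$ satisfying (3), the following are equivalent:*

(a) *$\varphi$ is a pressure state;*

(b) *$\varphi$ is the unique global minimizer of $\mathcal E$ on $\mathcal A(K_\varphi)$;*

(c) *$\varphi$ minimizes $\mathcal E$ on $\mathcal A(K)$ for some $K$ disjoint from $\varphi(\Omega\cup\Gamma_c)$.*

*Proof.* Theorem 4.1 gives (a)⇒(b), and (b)⇒(c) is clear.

Assume (c). Lipschitz variations vanishing on $\Gamma_c\cup\Gamma_d$ show that $\operatorname{div}\sigma=0$ and that $\sigma n=0$ on $\Gamma_t$. So $\varphi$ is an equilibrium, and $h$ is the normal trace of $\sigma$.

For Lipschitz $v\in V$ and small $\varepsilon$ of either sign, $\eta_\varepsilon=\mathrm{id}+T(\cdot,\varepsilon v)$ is a slide. Lemma 3.2 gives
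$$0\le\mathcal E(\varphi\circ\eta_\varepsilon)-\mathcal E(\varphi)=\varepsilon\int_{\Gamma_c}m\cdot v\,dA+O(\varepsilon^2).$$
Hence $m=0$.

Finally, let $\zeta\ge0$ be smooth and supported in a small ball centered on $\Gamma_c$. For $z\in\Gamma_c\cap\operatorname{supp}\zeta$ and small $t>0$, the ball $B_{t/2}(z-tn(z))$ lies in $\Omega$. By (3), its image under $\varphi$ contains $\varphi(z)-tn(z)$. Thus $\varphi-\varepsilon\zeta n\in\mathcal A(K)$ for small $\varepsilon>0$, and $h\cdot n\le0$ follows. □

*Remark 4.1.* The analysis in [14] replaces the pressure by a dead load, such as $h=-gn$ with $g\ge0$. Then $m=-g(\nabla_\Gamma u)^Tn$, where $\nabla_\Gamma$ is the tangential gradient. Suppose the implant is reconstructed from such a state, and (3) holds. By (11), every minimizer $\psi$ on $\mathcal A(K_\varphi)$ satisfies
$$\|\psi-\varphi\|_{L^2(\Gamma_t)}\le C\|g\,(\nabla_\Gamma u)^Tn\|_{L^2(\Gamma_c)}.$$
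The error in the predicted face is thus bounded by a computable quantity that is quadratic in $(g,\nabla u)$.

## 5. Small implants and small pressures.

Condition (3) is an assumption on the state. When different boundary conditions do not meet, it can be replaced by an assumption on the design variables.

**Assumption 5.1.** The boundary $\partial\Omega$ is of class $C^\infty$, the sets $\Gamma_c=S$, $\Gamma_d$, $\Gamma_t$ are unions of its components, and $\mathbb CA=2\mu_L\operatorname{sym}A+\lambda_L(\operatorname{tr}A)I$.

As in [14], we describe an implant by its height $f:S\to\mathbb R$. For small $f$, let $K_f$ be the bounded domain with boundary $\{z-f(z)n(z):z\in S\}$. Near $S$ it is given by $d<f\circ\pi$.

**Theorem 5.1.** *Let Assumptions 2.1, 2.2, and 5.1 hold, and let $0<\beta<1/2$. There are $\varepsilon,C>0$ with the following properties.*

(i) *If $\|f\|_{C^{1,\beta}}\le\varepsilon$, then $\mathcal E$ has a unique global minimizer on $\mathcal A(K_f)$. It is a pressure state, its pressure vanishes off the contact set, and $\|u\|_{C^{1,\beta}}+\|g\|_{C^\beta}\le C\|f\|_{C^{1,\beta}}$.*

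(ii) *If $g\ge0$ and $\|g\|_{C^\beta}\le\varepsilon$, then there is a pressure state $\varphi$ with pressure $g$, and $K_\varphi=K_f$ for some $f$ with $\|f\|_{C^{1,\beta}}\le C\|g\|_{C^\beta}$. The state $\varphi$ is the unique global minimizer on $\mathcal A(K_f)$.*

We use the Schauder estimate for systems in divergence form [2], [15, Ch. 6]. Suppose $0<\beta<1$, $\partial\Omega\in C^{1,\beta}$, and the three boundary parts are unions of components. Then the solution $u\in V$ of
$$\int_\Omega(\mathbb C\nabla u-G):\nabla v\,dx=\int_{\Gamma_c}q\cdot v\,dA\qquad\text{for all }v\in V\tag{15}$$
satisfies $\|u\|_{C^{1,\beta}}\le C(\|G\|_{C^\beta}+\|q\|_{C^\beta})$.

**Lemma 5.2.** *On such a domain, and under Assumption 2.2, every sufficiently small $g\ge0$ in $C^\beta(\Gamma_c)$ is the pressure of a pressure state with $\|u\|_{C^{1,\beta}}\le C\|g\|_{C^\beta}$.*

*Proof.* The set $X_\rho=\{u\in V:\|u\|_{C^{1,\beta}}\le\rho\}$ is convex and compact in $C^1(\overline\Omega)$. For $\bar u\in X_\rho$, with associated $\bar\sigma$ and $\bar N$, solve (15) with $G=\mathbb C\nabla\bar u-\bar\sigma$ and $q=-g\bar N$. For small $\rho$ the solution has norm at most $C(\rho^2+\|g\|_{C^\beta})$. With $\rho=2C\|g\|_{C^\beta}$ we obtain a map of $X_\rho$ into itself. It is continuous from $C^1$ to $H^1$, and hence, by compactness, to $C^1$. Schauder's fixed point theorem applies. □

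The next lemma combines Schumann's reduction of the linear contact problem to the boundary [18] with a scalar estimate of Rüland and Shi [16].

**Lemma 5.3.** *Under the hypotheses of Theorem 5.1, let $G,q\in C^\beta$ and $\gamma\in C^{1,\beta}(S)$. Let $u$ minimize the quadratic functional associated with (15) subject to $u\cdot n\le\gamma$ on $S$. Then (15) holds with $q$ replaced by $q-pn$, where $p\ge0$ and $p\,(u\cdot n-\gamma)=0$. Moreover,*
$$\|u\|_{C^{1,\beta}}+\|p\|_{C^\beta}\le C\big(\|G\|_{C^\beta}+\|q\|_{C^\beta}+\|\gamma\|_{C^{1,\beta}}\big).$$

*Proof.* Subtracting the solution of (15), we may assume $G=0$ and $q=0$. For $\phi\in H^{1/2}(S)$, let $A\phi$ be the normal traction of the linear elastic field that has normal displacement $\phi$ and no tangential traction on $S$, and homogeneous data on $\Gamma_d$ and $\Gamma_t$. Then $\phi=u\cdot n$ solves
$$\phi\le\gamma,\qquad\langle A\phi,\phi'-\phi\rangle\ge0\quad\text{for all }\phi'\le\gamma.\tag{16}$$
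Taking $\phi'=\gamma$ and using Korn's inequality gives $\|\phi\|_{H^{1/2}}\le C\|\gamma\|_{C^{1,\beta}}$.

Fix a ball $\mathcal O\supset\overline{\Omega_b}$. Let $\Lambda$ be the operator whose quadratic form is the least Dirichlet integral of an extension in $H^1_0(\mathcal O)$. Both $A$ and $\Lambda$ are invertible classical pseudodifferential operators of order one [18, 22]. Their principal symbols, computed on a half-space, are
$$\frac{2\mu_L(\lambda_L+\mu_L)}{\lambda_L+2\mu_L}|\xi|\qquad\text{and}\qquad2|\xi|.$$
Hence $A=c\Lambda(1+R)$, with $c>0$ and $R$ of order $-1$. Let $\mathcal S\gamma$ denote the solution of (16) with $\Lambda$ in place of $A$. Then (16) becomes
$$\phi+R\phi=\mathcal S(\gamma+R\phi).\tag{17}$$

The map $\mathcal S$ solves the scalar thin obstacle problem on $S\subset\mathcal O$. By [16, Thm. 1], for $\beta<1/2$ it maps bounded subsets of $C^{1,\beta}$ to bounded subsets of $C^{1,\beta}$. It is positively homogeneous, so $\|\mathcal S\gamma\|_{C^{1,\beta}}\le C\|\gamma\|_{C^{1,\beta}}$. By the comparison principle it is nonexpansive in the supremum norm.

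We now interpolate as in [21]. Let $\gamma'\in C^\beta\cap H^{1/2}$, and mollify it at scale $\rho$. The two bounds show that $\mathcal S\gamma'$ lies within uniform distance $C\rho^\beta\|\gamma'\|_{C^\beta}$ of a function whose $C^{1,\beta}$ norm is at most $C\rho^{-1}\|\gamma'\|_{C^\beta}$. Since $(C^0,C^{1,\beta})_{\beta/(1+\beta),\infty}=C^\beta$, we get $\|\mathcal S\gamma'\|_{C^\beta}\le C\|\gamma'\|_{C^\beta}$.

We have $R\phi\in H^{3/2}(S)\subset C^\beta(S)$, so (17) gives $\phi\in C^\beta$. Then $R\phi\in C^{1,\beta}$, and (17) gives $\phi\in C^{1,\beta}$. Each step carries a linear bound. Put $p=-A\phi\in C^\beta$. Its sign and the complementarity condition follow from (16), and the Schauder estimate bounds $u$. □

*Proof of Theorem 5.1.* (i) For $\bar u\in X_\rho$ and $\bar\varphi=\mathrm{id}+\bar u$, apply Lemma 5.3 with
$$G=\mathbb C\nabla\bar u-\bar\sigma,\qquad q=(n\cdot\bar\sigma n)\Big(\frac{\bar N}{\bar N\cdot n}-n\Big),\qquad\gamma=\bar u\cdot n+d(\bar\varphi)-f(\pi(\bar\varphi)).$$
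For $z\in S$, the smooth function $a\mapsto a\cdot n(z)+d(z+a)$ vanishes to second order at $a=0$. The norms of the data are therefore at most $C(\rho^2+\|f\|_{C^{1,\beta}})$. If $\bar u$ converges in $C^1$, the data converge in $C^0\times C^0\times C^1$, and the solutions converge in $H^1$. As in Lemma 5.2 we obtain a fixed point $u$, with $\|u\|_{C^{1,\beta}}\le C\|f\|_{C^{1,\beta}}$.

At the fixed point the constraint reads $d(\varphi)\ge f(\pi(\varphi))$, so $\varphi\in\mathcal A(K_f)$. Also, $\varphi$ is an equilibrium with $\sigma n=q-pn$ on $S$. Since $q\cdot n=0$, we have $n\cdot\sigma n=-p$, and hence
$$\sigma n=-gN,\qquad g=p/(N\cdot n)\ge0.$$
Wherever $g>0$, the point $\varphi(z)$ lies on $\partial K_f$. This surface is $C^1$-close to $S$, so $K_f$ $\kappa$-supports $\varphi$ for a fixed $\kappa$. Theorem 4.1 completes the proof of (i).

(ii) Take $\varphi$ from Lemma 5.2. Then $\pi\circ\varphi$ is a $C^{1,\beta}$ diffeomorphism of $S$ close to the identity. Thus $K_\varphi=K_f$ with $f=d\circ\varphi\circ(\pi\circ\varphi)^{-1}$, and Corollary 4.4 applies. □

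*Remark 5.1.* The $L^2$ norms in (11) cannot be replaced by the $H^1$ norm, even with a constant depending on $\varphi$. To see this, take $g\in C^\beta\setminus H^{1/2}$ in (ii) and argue by inner variations as in [4]. Let $X$ be a smooth field, tangent to $S$ and supported near it, with flow $\xi_\varepsilon$. By Lemma 3.2, $\mathcal E(\varphi\circ\xi_\varepsilon)-\mathcal E(\varphi)=O(\varepsilon^2)$. Quadratic growth in $H^1$ would give $FX\in H^1(\Omega)$ for all such $X$. The equation would then give $u\in H^2$ near $S$, and so $g\in H^{1/2}$, a contradiction.

## 6. Local minimality at large strain.

We now drop (3). Let Assumption 2.1 hold with $S\in C^3$. Let $\varphi\in C^1(\overline\Omega)\cap H^2_{\rm loc}(\Omega)$ be a pressure state, with $W$ of class $C^3$ near the range of $F$. Put $P=I-n\otimes n$, and assume that $\chi$ can be chosen so that
$$\det(I+\chi\nabla u\,P)>0\quad\text{on }\overline\Omega.\tag{18}$$
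This is possible if, on $\overline{\Gamma_c}$, the restriction of $PF$ to the tangent plane has no eigenvalue in $(-\infty,0]$. On $\Gamma_c$ the determinant in (18) equals $N\cdot n$.

For $v\in V$ set $s_0=\chi Pv$ and $D_0=\nabla v+\nabla u\nabla s_0$, and define
$$\begin{aligned}Q(v)={}&\int_\Omega\Big(W''(F)(D_0,D_0)+2\sigma:D_0\big(\nabla s_0-(\operatorname{div}s_0)I\big)+2W(F)\,\iota(\nabla s_0)\Big)dx\\&-\int_{\Gamma_c}\big(W(F)+g\det F\big)\,s_0\cdot(\nabla n)s_0\,dA.\end{aligned}$$
This form contains the curvature $\nabla n$ of the bone, but no second derivative of $\varphi$.

**Theorem 6.1.** *Under the assumptions of this section, let $\varphi\in\mathcal A(K)$. Suppose that, for some $\kappa>0$, we have $\varphi(z)+tn(z)\in K$ whenever $g(z)>0$ and $0<t<\kappa$.*

(i) *If there are $M,c>0$ such that $Q(v)+M\int_{\Gamma_c}g\,(v\cdot n)^2dA\ge c\|v\|^2$ on $V$, then $\varphi$ is a strict $W^{1,\infty}$-local minimizer on $\mathcal A(K)$.*

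(ii) *If $\varphi$ is a $W^{1,\infty}$-local minimizer on $\mathcal A(K)$, then $Q(v)\ge0$ for all Lipschitz $v\in V$ with $v\cdot n=0$ on $\Gamma_c$.*

*Proof.* Extend $u$ to a $C^1$ map on $\mathbb R^3$. Near $a=0$ the map $T$ is $C^2$, with $\partial_aT(\cdot,0)=\chi P$. By (18) and the implicit function theorem, every $\psi\in\mathrm{id}+V$ that is $W^{1,\infty}$-close to $\varphi$ equals $\Psi(v)$ for some $v\in V$ that is small in $W^{1,\infty}$. All remainders below refer to the limit $\|v\|_{W^{1,\infty}}\to0$. Taylor's formula gives $\|s-s_0\|=o(\|v\|)$.

By (5), identity (7) holds with $m=0$. We have
$$(\operatorname{cof}\nabla\eta)^T=I+(\operatorname{div}s)I-\nabla s+O(|\nabla s|^2),\qquad n\cdot\tilde s=\tfrac12\tilde s\cdot(\nabla n)\tilde s+o(|\tilde s|^2).$$
Expand $W(\hat F+D)-L$ to second order and use the uniform continuity of $F$. With $\tilde\tau=\tau\circ\eta^{-1}$ this gives
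$$\mathcal E(\psi)-\mathcal E(\varphi)=\tfrac12Q(v)+\int_{\Gamma_c}g\,(N\cdot n)\,\tilde\tau\,dA+o(\|v\|^2).\tag{19}$$

(i) If $\psi\in\mathcal A(K)$, then $\tilde\tau\ge0$ a.e. on $\{g>0\}$. Since $\tilde\tau\to0$ uniformly and $N\cdot n\ge c$, the integral in (19) is eventually at least
$$\tfrac M2\int_{\Gamma_c}g\tilde\tau^2dA=\tfrac M2\int_{\Gamma_c}g\,(v\cdot n)^2dA+o(\|v\|^2).$$
The assertion follows.

(ii) Put $\psi_\varepsilon=\varphi\circ(\mathrm{id}+T(\cdot,\varepsilon v))+\varepsilon(v-s_0)$. The last term vanishes on $\Gamma_c$, so $\psi_\varepsilon\in\mathcal A(K)$. Moreover, $\psi_\varepsilon\to\varphi$ in $W^{1,\infty}$. The same expansion gives $\mathcal E(\psi_\varepsilon)-\mathcal E(\varphi)=\frac12\varepsilon^2Q(v)+o(\varepsilon^2)$. □

## 7. A rough bone lets the tissue slip.

The boundary term of $Q$ suggests how minimality can fail: one should press where the undeformed tissue is sharply convex.

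**Theorem 7.1.** *Let $W$ satisfy Assumption 2.2, and let $1/2\le\alpha<1$ and $0<\beta<1-\alpha$. There are a $C^{1,\alpha}$ domain $\Omega$, with three boundary components $\Gamma_c,\Gamma_d,\Gamma_t$, and a function $0\le g_0\in C^\beta(\Gamma_c)$ with the following property. For every sufficiently small $t>0$, there is a pressure state $\varphi_t$ with pressure $tg_0$ and $\|\varphi_t-\mathrm{id}\|_{C^{1,\beta}}\le Ct$ that is not a $W^{1,\infty}$-local minimizer on $\mathcal A(K)$ for any obstacle $K$.*

*Proof. The domain and the pressure.* Let $\ell_j=c_1j^{-1/(\alpha+\beta)}$, with $c_1$ chosen so that $\sum\ell_j=1$. Put $a_j=\sum_{i>j}\ell_i$ and $I_j=(a_j,a_j+\ell_j)$. Then $\ell_j/a_j\le C/j$.

Choose $b_*,g_*\in C_c^\infty(0,1)$ with $|b_*|\le1$, $g_*\ge0$, and $\int g_*b_*''=1$. Define
$$b(r)=\sum_j\ell_j^{1+\alpha}\,b_*\Big(\frac{r-a_j}{\ell_j}\Big),\qquad\hat g(r)=\sum_j\ell_j^{\beta}\,g_*\Big(\frac{r-a_j}{\ell_j}\Big).$$
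The supports are disjoint. Hence $b\in C^{1,\alpha}(\mathbb R)$ and $\hat g\in C^\beta(\mathbb R)$, and $b$ is smooth away from $0$.

Let $\Omega_b$ be a bounded $C^{1,\alpha}$ domain with connected boundary $\Gamma_c$ that coincides with $\{x_3<b(x_1)\}$ in the cube $(-3,3)^3$. Obtain $\Omega$ from a large ball by removing $\overline{\Omega_b}$ and a small closed ball disjoint from $\overline{\Omega_b}$ and the cube. Let $\Gamma_t$ be the outer sphere and $\Gamma_d$ the small one. Choose $0\le g_0\in C^\beta(\Gamma_c)$ equal to $\hat g(x_1)$ in the cube.

Lemma 5.2 provides $\varphi=\varphi_t$. By the interior part of Lemma 3.1, $\varphi\in H^2_{\rm loc}$. So (5) holds, and $\|H-tg_0\|_{C^\beta(\Gamma_c)}\le Ct^2$. We regard functions on the graph as functions of $(x_1,x_2)$. Since $\int_{I_j}b''=0$ and $\int_{I_j}|b''|\le C\ell_j^\alpha$, for small $t$ we have
$$\int_{I_j}Hb''\,dx_1\ge(t-Ct^2)\,\ell_j^{\alpha+\beta}\ge\frac{ct}{j},\tag{20}$$
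uniformly in $j$ and $|x_2|\le2$. Fix such a $t$.

*The sliding fields.* Take $\vartheta\in C_c^\infty(-2,2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$. With $\varrho=(x_1^2+x_3^2)^{1/2}$, set
$$\hat b(x)=\sum_j\ell_j^\alpha\,b_*'\Big(\frac{x_1-a_j}{\ell_j}\Big)\vartheta\Big(\frac{x_3}{\ell_j}\Big),\qquad\zeta_i(x)=\vartheta(x_1)\vartheta(x_2)\vartheta(x_3)\big(1-\vartheta(i\varrho)\big).$$
The function $\hat b$ is bounded, is smooth where $\varrho>0$, and equals $b'(x_1)$ on the graph. Its Dirichlet integral over the cube is at most $C\sum\ell_j^{2\alpha}<\infty$. The functions $\zeta_i$ are bounded in $H^1$ and satisfy $|\nabla\zeta_i|\le C/\varrho$. Thus the fields
$$X_i=\zeta_i\,(1,0,\hat b)$$
are smooth, tangent to $\Gamma_c$, and bounded in $H^1$. Their supports meet only the smooth part of the boundary.

Let $\xi_\varepsilon$ be the flow of $X_i$. If $\varphi\in\mathcal A(K)$, then $\psi_\varepsilon=\varphi\circ\xi_\varepsilon^{-1}$ also belongs to $\mathcal A(K)$. Moreover, $\psi_\varepsilon\to\varphi$ in $C^1(\overline\Omega)$.

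*The energy.* We have $\mathcal E(\psi_\varepsilon)=\int_\Omega W(F(\nabla\xi_\varepsilon)^{-1})\det\nabla\xi_\varepsilon\,dx$. The derivative of $A\mapsto W(FA^{-1})\det A$ at $I$ is $\Sigma$, and its second derivative is bounded near $I$. By (5),
$$\mathcal E(\psi_\varepsilon)-\mathcal E(\varphi)\le\int_{\Gamma_c}H\,n\cdot(\xi_\varepsilon-\mathrm{id})\,dA+C\int_\Omega|\nabla\xi_\varepsilon-I|^2dx.$$
On the graph, $n\,dA=(b',0,-1)\,dx_1dx_2$. The flow satisfies $\xi_{\varepsilon,3}=b(\xi_{\varepsilon,1})$ and $\xi_{\varepsilon,1}=x_1+\varepsilon\zeta_i+O(\varepsilon^2)$ there. For fixed $i$ it follows that
$$\limsup_{\varepsilon\to0}\frac{\mathcal E(\psi_\varepsilon)-\mathcal E(\varphi)}{\varepsilon^2}\le C-\frac12\iint Hb''\zeta_i^2\,dx_1dx_2,\tag{21}$$
with $C$ independent of $i$.

The oscillation of $\zeta_i^2$ along the graph over $I_j$ is at most $C\ell_j/a_j\le C/j$. Hence (20) gives
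$$\int Hb''\zeta_i^2\,dx_1\ge ct\sum_j\frac{\zeta_i(a_j,x_2,0)^2}{j}-C\sum_j\frac{\ell_j^\alpha}{j}.$$
The second series converges. The first is nonnegative, and it tends to infinity with $i$, uniformly for $|x_2|\le1$. So the right-hand side of (21) is negative for large $i$. □

## 8. Conclusion.

For homogeneous tissue on a $C^{1,1}$ bone surface, the pressure formulation of implant design is exact among states with small displacement gradient. The reconstructed implant makes the computed state the unique global energy minimizer, however sharply the implant is curved. On a surface that is only $C^{1,\alpha}$, the same procedure can produce states that no frictionless implant holds.

Three restrictions remain. At large strain we have obtained only local conditions. Where clamped and unclamped boundary parts meet, the gradient may be unbounded, and such states are not covered. Finally, homogeneity enters through $\operatorname{div}\Sigma=0$, so layered tissue needs a separate analysis.
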